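# MINIMAX ESTIMATION OF A LOCATION VECTOR FROM SEVERAL ELLIPTICAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent observations from a bounded continuous elliptical density on $R^p$, $p\ge3$, known except for its location. Berger's shrinkage rule is applied to an equivariant estimator of finite risk. If the density is twice continuously differentiable, the normal theory bound on the shrinkage is valid for every $n$ and every quadratic loss, with the variance replaced by the reciprocal of the largest observed Fisher information per coordinate. Pitman's estimator thus yields explicit minimax estimators. For consistent estimators and sufficiently smooth unimodal densities of finite variance, the largest shrinkage constant that increases the conditional risk under no quadratic loss is asymptotic to $2(p-2)/(n\kappa)$, where $\kappa$ is the maximal slope of the Kullback–Leibler divergence. The same holds for every bounded normal scale mixture of finite variance, and there $\kappa$ equals the Fisher information. In general it can be larger.

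**1. Introduction.** Berger (1975) gave two classes of elliptical densities for which a single observation can be improved by explicit shrinkage under any quadratic loss. The first, following Strawderman (1974), consists of normal scale mixtures. The second consists of densities whose generator $f$ satisfies $\int_s^\infty f\ge cf(s)$ for some $c>0$. For several observations, Berger suggested treating an equivariant estimator $T$ as a single observation. He expected that the second property would often pass to the density of $T$, and that the first would be of little help. This leaves the question of how much $T$ may be shrunk, and what feature of $f$ determines the amount.

The closest later work also treats $T$ as one spherically symmetric observation; see Brandwein and Strawderman (1980). For $p\ge4$ and squared error loss, the result of Brandwein (1979) then allows shrinkage constants up to $2(p-2)/(pE_0|T|^{-2})$. This requires the sampling distribution of $T$, and for a normal $T$ it gives the fraction $(p-2)/p$ of the true range. The bounds of Fathi, Goldstein, Reinert and Saumard (2022) need no symmetry, but would require control of a Stein kernel or zero bias transform of $T$. The results using a residual vector, reviewed by Brandwein and Strawderman (2012), assume joint spherical symmetry, which excludes independent nonnormal observations. Hansen (2016) shrinks maximum likelihood estimators in general models, but compares asymptotic risks, which does not give minimaxity at any fixed $n$.

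Here we condition on the inner products of the residuals. The conditional density of $T$ is then a spherical average of the likelihood, and Berger's constant for it can be computed from the sample. Conditioning on residuals goes back to Fisher (1934) and Pitman (1939). The use of observed information as an approximate conditional precision is due to Fisher and to Efron and Hinkley (1978).

Section 3 treats fixed $n$. For twice continuously differentiable densities it gives an exact bound in terms of observed information. It also examines Berger's expectation. Bounded normal mixtures always lead to his second class, and the least possible constant is found. Densities in the second class need not lead back to it.

Section 4 contains the main result, the limit of the conditional range of shrinkage. For bounded normal mixtures of finite variance, estimators that are minimax for every $n$ recover the whole range suggested by the normal approximation. For one of Berger's own examples, part of that range is unavailable however large $n$ is. Both sections end with examples.

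**2. Preliminaries.** A linear transformation reduces a known dispersion matrix to the identity. So let $X_1,\dots,X_n$ be independent with density $f(|x-\theta|^2)$ on $R^p$, and let the loss be $(\delta-\theta)^tQ(\delta-\theta)$, with $Q$ positive definite. *Throughout, $p\ge3$ and $f$ is known, bounded and continuous.* We write $X$ for a single observation, $a_p$ for the area of the unit sphere, and $K$ for positive constants that may change from line to line.

An estimator $T$ is *equivariant* if
$$T(Ox_1+a,\dots,Ox_n+a)=OT(x_1,\dots,x_n)+a$$
for all vectors $a$ and orthogonal matrices $O$. Let $L(\theta)=\prod f(|X_i-\theta|^2)$ and $N=\int L(\theta)\,d\theta$. Pitman's estimator $N^{-1}\int\theta L(\theta)\,d\theta$ is equivariant. If $E_0|X|^2<\infty$, it is minimax with constant finite risk for every $Q$ (see Kiefer (1957)).

The estimators to be studied are
$$\delta=T-\frac{r(v)}{v}\,Q^{-1}T,\qquad v=T^tQ^{-1}T. \tag{2.1}$$
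For a density $g(|x|^2)$, define
$$G(s)=\int_s^\infty g(u)\,du,\qquad c(g)=\sup\{c\ge0:\ cg\le G\ \text{ a.e.}\}.$$
Berger's second class requires $c(g)>0$. We use the following inequality from the proof of his Theorem 3. Suppose $T$ has a bounded continuous density $g(|x-\theta|^2)$ with finite second moment, and $r\ge0$ is bounded and nondecreasing. Then, with $v=x^tQ^{-1}x$, the risk of $T$ minus that of $\delta$ satisfies
$$\Delta(\theta)\ge\int\frac{r(v)}{v}\Big[(p-2)G(|x-\theta|^2)-r(v)g(|x-\theta|^2)\Big]dx, \tag{2.2}$$
with equality if $r$ is constant.

For an equivariant $T$, let $Y_i=X_i-T$, and let $A$ be the matrix $(Y_i^tY_j)$. Its distribution does not depend on $\theta$. With $\omega$ the uniform distribution on the unit sphere, put
$$g_A(s)=N^{-1}\int L(T+s^{1/2}u)\,d\omega(u),\qquad C=c(g_A). \tag{2.3}$$
Since $A$ determines the residuals up to a common orthogonal transformation, $N$, $g_A$ and $C$ are functions of $A$. The function $g_A$ is bounded and continuous.

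LEMMA 1. *Given $A$, the estimator $T$ has density $g_A(|x-\theta|^2)$.*

PROOF. Take $\theta=0$ and let $Z=(X_i-X_n)_{i<n}$. The residuals are functions of $Z$, so the map from the sample to $(T,Z)$ preserves Lebesgue measure. Hence $Z$ has density $N$, and given $Z$ the density of $T$ is $N^{-1}\prod f(|x+Y_i|^2)$.

An orthogonal transformation of the sample preserves its law and $A$, and acts in the same way on $T$. So if $\varphi_1,\varphi_2\ge0$ and $\bar\varphi_1$ is the spherical average of $\varphi_1$, then
$$E[\varphi_1(T)\varphi_2(A)]=E[\bar\varphi_1(T)\varphi_2(A)]=E\Big[\varphi_2(A)\int\varphi_1(x)g_A(|x|^2)\,dx\Big].\qquad\square$$

LEMMA 2. *Let $t>0$ and $m\ge0$. Suppose that*
$$L(T+x+z)\,L(T+x-z)\ge m^2L(T+x)^2$$
*whenever $x^tz=0$ and $|z|^2=t$. Then $g_A(s+t)\ge m\,g_A(s)$ for all $s\ge0$.*

PROOF. The arithmetic mean of $L(T+x+z)$ and $L(T+x-z)$ is at least $mL(T+x)$. Fix an orthogonal pair with $|x|^2=s$ and $|z|^2=t$, and average over its rotations. Both $x+z$ and $x-z$ are then uniform on the sphere of squared radius $s+t$. □

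**3. Minimax estimators for a fixed sample size.** From now on $r$ may depend measurably on $A$.

THEOREM 1. *Let $T$ be equivariant with finite risk.*

(a) *If $r$ is nondecreasing in $v$ and $0\le r\le(p-2)C$, then (2.1) is at least as good as $T$, both conditionally on $A$ and unconditionally. It is strictly better at every $\theta$ if $0<r<(p-2)C$.*

(b) *Suppose $f(|x|^2)$ is twice continuously differentiable in $x$, and let*
$$J=\sup_{\theta:\,L(\theta)>0}\Big\{-\frac1p\sum_{i=1}^p\frac{\partial^2}{\partial\theta_i^2}\log L(\theta)\Big\}.$$
*Then $0<J\le\infty$ and $C\ge2/J$. Thus* (a) *applies to every nondecreasing $r$ with*
$$0\le r\le 2(p-2)/J. \tag{3.1}$$

COMMENT. If $E_0|X|^2<\infty$ and $T$ is Pitman's estimator, these estimators are minimax. The statistic $J$ depends on neither $T$ nor $Q$. For normal observations $J=n/\sigma^2$, and (3.1) is the bound of Berger (1976). In general, with $w=-2f'/f$,
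$$J=\sup_\theta\sum_{i=1}^n\psi(|X_i-\theta|^2),\qquad \psi(s)=w(s)+\frac{2s}{p}\,w'(s). \tag{3.2}$$

PROOF OF THEOREM 1. By Lemma 1, (2.2) applies conditionally with $g=g_A$. The bracket in (2.2) is at least $[(p-2)C-r]g_A$. This proves (a).

For (b), assume $J<\infty$ and put $H(x)=L(T+x)\exp(J|x|^2/2)$. Where $H>0$, its Laplacian is
$$H\cdot\big(\nabla^2\log H+|\nabla\log H|^2\big)\ge0.$$
A zero of $H$ is a minimum, so the Laplacian is nonnegative there as well. Thus $H$ is subharmonic, and its spherical means are nondecreasing in the radius. That is, $g_A(s)e^{Js/2}$ is nondecreasing. Integrability forces $J>0$, and
$$\int_s^\infty g_A\ge g_A(s)\int_0^\infty e^{-Jt/2}\,dt=\frac2J\,g_A(s).\qquad\square$$

The next two theorems concern the unconditional density of $T$, whose generator is $g_T=Eg_A$. By Theorem 2 of Berger (1975), $f$ generates a normal scale mixture exactly when it is completely monotonic.

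THEOREM 2. *Let $f$ be bounded and completely monotonic, let $n\ge2$, and put*
$$c_n=\int_0^\infty[f(t)/f(0)]^n\,dt.$$
*Then $C\ge c_n$ for every equivariant $T$. The infimum of $c(g_T)$ over all equivariant $T$ is exactly $c_n$.*

PROOF. For any convex $\varphi$ on $[0,\infty)$,
$$\varphi(|y+z|^2)+\varphi(|y-z|^2)\ge2\varphi(|y|^2+|z|^2). \tag{3.3}$$
Since $f$ is a Laplace transform, $\log f$ is convex. In particular $f(s+t)/f(s)\ge f(t)/f(0)$. By (3.3), Lemma 2 applies with $m(t)=[f(t)/f(0)]^n$. Hence
$$g(s+t)\ge m(t)g(s) \tag{3.4}$$
for $g=g_A$, and by averaging for $g=g_T$. Integration in $t$ gives $C\ge c_n$ and $c(g_T)\ge c_n$. It also follows from (3.4) that
$$1\ge\frac{a_p}2\int_0^\infty g_T(s+t)\,t^{p/2-1}dt\ge g_T(s)\int m(|x|^2)\,dx.$$
So the functions $g_T$ have a common bound.

For the reverse inequality, let $S=\{\max_i|X_i-\bar X|\le\varepsilon\}$. Put $T=\bar X$ on $S$, and
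$$T=\bar X+R\,(X_1-X_2)/|X_1-X_2|\quad\text{off }S.$$
Write $g_T=g_1+g_2$, where $g_1=E[g_A;S]$. With $\lambda=E[N^{-1};S]$, which is finite and positive,
$$\lambda f((s^{1/2}+\varepsilon)^2)^n\le g_1(s)\le\lambda f((s^{1/2}-\varepsilon)_+^2)^n.$$
As $R\to\infty$, $|T|\to\infty$ off $S$. The common bound on $g_T$ makes $|T|^{2-p}$ uniformly integrable, so
$$\int_0^\infty g_2=(2/a_p)\,E_0[|T|^{2-p};S^c]\to0.$$
Let $s\to0$ in the inequality $c(g_T)g_1(s)\le\int_0^\infty g_T$. This gives
$$\limsup_{R\to\infty}c(g_T)\le f(\varepsilon^2)^{-n}\int_0^\infty f((s^{1/2}-\varepsilon)_+^2)^n\,ds.$$
The right side tends to $c_n$ as $\varepsilon\to0$. □

THEOREM 3. *There is a positive, bounded, continuous $f$ with $E_0|X|^2<\infty$ and with $f(s)e^s$ nondecreasing, so that $c(f)\ge1$, which has the following property. For every $n\ge2p-1$, some equivariant $T$ of finite risk has $c(g_T)=0$.*

PROOF. The density will have thin distant shells, which occasionally reveal $\theta$ very precisely. Take $\theta=0$. For $j\ge1$ put
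$$R_j=10\,j!,\qquad D_j=R_j/j^{1/2},\qquad \pi_j=R_j^{-3}.$$
Let $f$ be the mixture giving weight $\pi_j$ to the density with generator proportional to $(s-R_j^2)_+e^{-s}$, and the remaining weight to that with generator proportional to $e^{-s}$.

In component $j$, the variable $U=|X|^2-R_j^2$ has density proportional to $ue^{-u}(1+u/R_j^2)^{p/2-1}$. So $P(U\le1)\ge1/K$ and $P(U>u)\le Ke^{-u/2}$, uniformly in $j$. The stated properties of $f$ follow. Since $D_j/R_{j-1}\to\infty$, we also have, for each $\gamma>0$,
$$P(|X|\ge\gamma D_j)=O(\pi_j). \tag{3.5}$$

Put $V_i=X_i-X_n$ for $i\le p$. Let $S_j$ be the event that every entry of $(V_i^tV_{i'})-R_j^2I_p$ has absolute value at most $R_j^2/(4p)$. These events are disjoint. On $S_j$ the matrix with columns $V_i$ has singular values at least $R_j/2$. Hence the equations
$$2V_i^t\xi=|V_i|^2-R_j^2,\qquad i\le p,$$
have a unique solution, and $|\xi|\le R_j$. Define $T=X_n+\xi+D_jV_1/|V_1|$ on $S_j$. Off all the $S_j$, let $T$ be the spatial median. Then $T$ is equivariant.

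Let $\rho$ be the $p$th largest of the $|X_i|$. For the spatial median,
$$0\ge\sum(|X_i-T|-|X_i|)\ge(n-p+1)(|T|-2\rho)-(p-1)|T|,$$
so $|T|\le2n\rho$. On $S_j$, the mutual distances of $X_1,\dots,X_p,X_n$ lie between $R_j/2$ and $2R_j$. This gives $\rho\ge R_j/4$ and $|X_n|\le\rho+2R_j$, so $|T|\le17\rho$. Thus $T$ has finite risk, and by (3.5),
$$P(|T|\ge D_j/2)=O(\pi_j^p). \tag{3.6}$$

For large $j$, with probability at least $\pi_j^p/K$, the event $S_j$ occurs together with $|X_n|\le1$ and $0\le|X_i|^2-R_j^2\le1$ for $i\le p$. In that case
$$2V_i^t(X_n+\xi)=|X_i|^2-R_j^2-|X_n|^2\in[-1,1].$$
Hence $|X_n+\xi|\le p^{1/2}/R_j$. Since $D_j/R_j\to0$, $|T|^2$ then lies in a fixed interval $[\alpha_j,\beta_j]$ containing $D_j^2$, with $\beta_j-\alpha_j\to0$. Integrating $c(g_T)g_T\le G_T$ over this interval gives
$$c(g_T)\,P(\alpha_j\le|T|^2\le\beta_j)\le(\beta_j-\alpha_j)(\beta_j/\alpha_j)^{p/2-1}P(|T|^2\ge\alpha_j).$$
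By (3.6) the right side is $o(\pi_j^p)$. So $c(g_T)=0$. □

EXAMPLE 1. For the Student density, $f(s)=K(1+s/\nu)^{-(\nu+p)/2}$, formula (3.2) holds with
$$\psi(s)=\frac{\nu+p}{p}\Big[\frac{p-2}{\nu+s}+\frac{2\nu}{(\nu+s)^2}\Big].$$
If $\nu>2$ and $T$ is Pitman's estimator, the choice $r=(p-2)/J$ is minimax and strictly better than $T$, for every $n$ and $Q$. Theorem 2 gives $c_n=2\nu/[n(\nu+p)-2]$.

EXAMPLE 2. For the double exponential density, $f(s)=K\exp(-s^{1/2})$, Theorem 1(b) does not apply. Theorem 2 gives $c_n=2/n^2$.

EXAMPLE 3. For Berger's example $f(s)=K/\cosh s$,
$$\psi(s)=2\tanh s+\frac{4s}{p\cosh^2s}\le2+\frac2p.$$
Hence $C\ge p/[n(p+1)]$.

**4. The range of shrinkage in large samples.** In this section $E_0|X|^2<\infty$, and one of the following is assumed:

(i) $f$ is bounded and completely monotonic;

(ii) $f$ is positive and nonincreasing, and the second derivatives of $\log f(|x|^2)$ are bounded and uniformly continuous on $R^p$.

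Put $\ell(x)=\log f(|x|^2)$. In both cases $|\ell(x)|\le K(1+|x|^2)$. Define the Fisher information per coordinate and the Kullback–Leibler divergence by
$$I=p^{-1}E_0|\nabla\ell(X)|^2,\qquad k(|\theta|^2)=E_0[\ell(X)-\ell(X-\theta)].$$
The maximal slope of the divergence, as a function of $|\theta|^2/2$, is
$$\kappa=2\sup_{0\le s<s'}\frac{k(s')-k(s)}{s'-s}.$$

Two standard results will be used. By Anderson (1955), $E_0u(|X-\theta|^2)$ is nonincreasing in $|\theta|$ when $u$ and $f$ are nonincreasing. In particular the continuous function $k$ is nondecreasing. By Ranga Rao (1962), the strong law of large numbers holds uniformly over any uniformly bounded equicontinuous family of functions.

To judge the bound $C$, let $B$ be the supremum of those $b\ge0$ for which (2.1), with $r\equiv(p-2)b$, has conditional risk given $A$ no larger than that of $T$ for all $\theta$ and all $Q$. By (2.2), $C\le B$. No bound larger than $B$ could replace $C$ in the conditional assertion of Theorem 1(a) for all $Q$.

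THEOREM 4. *Assume $E_0|X|^2<\infty$ and either* (i) *or* (ii). *For every consistent sequence of equivariant estimators,*
$$nC\to2/\kappa\quad\text{and}\quad nB\to2/\kappa\qquad\text{in probability.}$$
*Moreover $0<I\le\kappa<\infty$, and $\kappa=I$ in case* (i).

COMMENT. The normal approximation to an efficient estimator suggests the limit $2/I$. The theorem shows that this is the correct conditional limit exactly when $k$ is steepest at the origin.

Two lemmas are needed. In case (i), $w=-2f'/f$ is nonnegative and nonincreasing. Since $sw(s)\le\int_0^sw=2\log[f(0)/f(s)]$, and since $f$ is bounded and $p\ge3$,
$$w(s)\le K(1+1/s),\qquad E_0w(|X|^2/4)<\infty. \tag{4.1}$$

LEMMA 3. *Assume* (i). *Let $0\le u\le w$, let $U(s)=\frac12\int_0^su$, and put*
$$k_u(|\theta|^2)=E_0[U(|X-\theta|^2)-U(|X|^2)].$$
*Then $k_u(s')-k_u(s)\le I(s'-s)/2$ for $s<s'$. Also $\kappa=I<\infty$.*

PROOF. Represent $X$ as $\sigma$ times an independent standard normal vector. The Poisson series for the noncentral chi-square shows that $\partial P(\chi^2_p(\lambda)>y)/\partial\lambda$ is the density of $\chi^2_{p+2}(\lambda)$ at $y$. By Tonelli's theorem,
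$$k_u(s)=\frac12\int_0^s\Psi_u(y)\,dy,\qquad\Psi_u(y)=E\,u\big(\sigma^2\chi^2_{p+2}(y/\sigma^2)\big).$$
Stochastic ordering gives $\Psi_u(y)\le\Psi_w(0)\le E_0w(|X|^2)<\infty$. Now $w(|X|^2)=E[\sigma^{-2}\mid X]$, and $\chi^2_{p+2}$ is the size-biased form of $\chi^2_p$. Therefore
$$\Psi_w(0)=p^{-1}E[w(|X|^2)|X|^2\sigma^{-2}]=p^{-1}E[w(|X|^2)^2|X|^2]=I.$$
This proves the inequality. Finally $k_w=k$, and Fatou's lemma gives $\Psi_w(y)\to I$ as $y\to0$. So $\kappa=I$. □

LEMMA 4. *Let $T$ have a bounded continuous density $g(|x-\theta|^2)$ with finite second moment. Suppose (2.1), with $r\equiv(p-2)b>0$, is at least as good as $T$ for every $Q$. Put*
$$M(a)=\int_{x_1>a}x_1\,g(|x|^2)\,dx.$$
*Then $M(a)\exp(a^2/b)$ is nondecreasing for $a\ge0$.*

PROOF. By the case of equality in (2.2), with $v(y)=y^tQ^{-1}y$,
$$b\int\frac{g(|x|^2)}{v(x+\theta)}\,dx\le\int\frac{G(|x|^2)}{v(x+\theta)}\,dx. \tag{4.2}$$
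For $R>\varepsilon>0$, take
$$\theta=(-a,R,0,\dots,0)^t,\qquad v(y)=y_1^2+\varepsilon^2R^{-2}\sum_{i\ge2}y_i^2.$$
As $R\to\infty$, $v(x+\theta)\to(x_1-a)^2+\varepsilon^2$.

The function $G(|x|^2)$ is radially nonincreasing, and it is integrable because the second moment is finite. Since $v(y)\ge\varepsilon^2|y|^2/R^2$, the ball $|x+\theta|<R/2$ contributes at most $K\varepsilon^{-2}R^pG(R^2/4)=o(1)$ to the right side of (4.2). Off this ball, $1/v\le4/\varepsilon^2$. Dominated convergence on the right and Fatou's lemma on the left give
$$\int\frac{G^*(x_1)-b\,g^*(x_1)}{(x_1-a)^2+\varepsilon^2}\,dx_1\ge0,$$
where the star denotes integration over $x_2,\dots,x_p$. Multiply by $\varepsilon/\pi$ and let $\varepsilon\to0$. It follows that $bg^*\le G^*$ almost everywhere.

For $a\ge0$, the definition of $G$ gives $G^*(a)=2M(a)$. Hence $M'(a)=-ag^*(a)\ge-2aM(a)/b$ almost everywhere. □

PROOF OF THEOREM 4. Take the true parameter to be $0$. In case (i) the assertions about $\kappa$ are in Lemma 3. In case (ii), the function $\Lambda(x)=k(|x|^2)$ has Hessian $\Lambda''(x)=-E\ell''(X-x)$, which is bounded and uniformly continuous. For $x\ne0$ and $x^tz=0$,
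$$z^t\Lambda''(x)z=2k'(|x|^2)|z|^2\le\kappa|z|^2. \tag{4.3}$$
The equality shows that $\kappa<\infty$. The inequality extends to $x=0$ by continuity. Integration by parts gives $z^t\Lambda''(0)z=I|z|^2$, so $I\le\kappa$.

Since $C\le B$, it remains to bound $C$ from below and $B$ from above.

*The lower bound.* Fix $\tau,\varepsilon>0$. We show that, with probability tending to one,
$$\tfrac12\log\frac{L(T+x+z)L(T+x-z)}{L(T+x)^2}\ge-\tfrac12n\kappa|z|^2-\varepsilon \tag{4.4}$$
simultaneously for all $x,z$ with $x^tz=0$ and $|z|^2\le\tau/n$. Lemma 2 then gives
$$nC\ge e^{-\varepsilon}\int_0^\tau e^{-\kappa y/2}\,dy,$$
which can be made arbitrarily close to $2/\kappa$.

In case (ii), the translates of $\ell''$ are uniformly bounded and equicontinuous. Hence $n^{-1}(\log L)''\to-\Lambda''$ uniformly on $R^p$. By Taylor's theorem, the consistency of $T$ and the uniform continuity of $\Lambda''$, the left side of (4.4) is
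$$-\tfrac12n\,z^t\Lambda''(x)z+o_P(1),$$
uniformly in $x$ and $z$. Now (4.3) gives (4.4).

In case (i), $\ell$ may have a cusp at the origin, so we split it. For a continuous $\zeta$ with $0\le\zeta\le1$ and compact support in $(0,\infty)$, put
$$w_1(s)=w(\infty)-\int_s^\infty\zeta w',\qquad w_2=w-w_1,\qquad U_i(s)=\tfrac12\int_0^sw_i.$$
Both $w_i$ are nonnegative and nonincreasing, and
$$\ell(x)=\ell(0)-U_1(|x|^2)-U_2(|x|^2).$$
By (4.1) and dominated convergence, $\zeta$ can be chosen so that $\eta=E\,w_2(|X|^2/4)$ satisfies $\tau\eta<\varepsilon/4$.

The Hessian of $U_1(|x|^2)$ is continuous, and constant outside a compact set. The argument for case (ii) therefore applies to this term, with $k_{w_1}$ in place of $k$. By Lemma 3, its contribution to the left side of (4.4) is at least $-\frac12nI|z|^2-o_P(1)$.

Since $-U_2$ is convex, (3.3) shows that the other contribution is at least $-W$, where
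$$W=\sup_\theta\sum_ih(|X_i-\theta|^2),\qquad h(s)=U_2(s+\tau/n)-U_2(s).$$
The function $h$ is nonincreasing, $h(0)\to0$, and $h\le\tau w_2/(2n)$. If $X_j$ is the observation nearest to $\theta$, then $|X_i-\theta|\ge|X_i-X_j|/2$ for all $i$. Thus
$$W\le h(0)+\max_j\sum_{i\ne j}h(|X_i-X_j|^2/4). \tag{4.5}$$

The probability that some observation has six others within distance $n^{-2/5}$ is at most $n(Kn^{1-2p/5})^6=O(n^{-1/5})$. Outside this event, such close neighbors contribute at most $5h(0)$ to (4.5).

For fixed $j$, let $\xi_i$ be the $i$th term of the sum in (4.5) if $|X_i-X_j|>n^{-2/5}$, and zero otherwise. Given $X_j$, the $\xi_i$ are independent. By (4.1) they are bounded by $\beta=Kn^{-1/5}$. By Anderson's theorem their conditional means are at most $\tau\eta/(2n)$. Since $e^y\le1+2y$ on $[0,1]$,
$$E\exp\Big(\sum\xi_i/\beta\Big)\le e^{\tau\eta/\beta},\qquad\text{so}\qquad P\Big(\sum\xi_i>\varepsilon/2\Big)\le e^{-\varepsilon/(4\beta)}.$$
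Summing over $j$ shows that $W\le6h(0)+\varepsilon/2$ with probability tending to one. This proves (4.4) in case (i).

*The upper bound.* Let $M$ be as in Lemma 4, with $g=g_A$, and put $M_n=NM/L(0)$. Then
$$M_n(a)=\int q_a(|x|)\,\frac{L(T+x)}{L(0)}\,dx,\qquad q_a(\rho)=\int_{\rho u_1>a}\rho u_1\,d\omega(u).$$
The function $q_a$ is nondecreasing and vanishes for $\rho\le a$, while $0<q_a(\rho)\le\rho$ for $\rho>a$. We claim that
$$n^{-1}\log M_n(a)\to-k(a^2)\quad\text{in probability.} \tag{4.6}$$

Since $\ell$ is continuous and $|\ell(x)|\le K(1+|x|^2)$, the uniform law of large numbers on compact sets applies. With consistency, it gives
$$n^{-1}\log[L(T+x)/L(0)]\to-k(|x|^2)$$
in probability, uniformly for $|x|\le R$. As $k$ is continuous and nondecreasing, (4.6) holds for the integral restricted to $|x|\le R$, whenever $R>a$. When $|T|\le1$, the remaining integral is at most
$$L(0)^{-1}\prod_{i\ge2}f\big((R-1-|X_i|)_+^2\big)\int|x|\,f(|X_1-T-x|^2)\,dx.$$
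The logarithm of this expression, divided by $n$, tends to
$$E\big[\log f((R-1-|X|)_+^2)-\ell(X)\big].$$
By monotone convergence this limit tends to $-\infty$ as $R\to\infty$. So (4.6) holds.

For $0\le a<a'$, Lemma 4 and (4.6) give
$$\frac1{nB}\ge\frac{\log M_n(a)-\log M_n(a')}{n(a'^2-a^2)}\to\frac{k(a'^2)-k(a^2)}{a'^2-a^2}.$$
The last quotient can be made arbitrarily close to $\kappa/2$. □

For normal mixtures the limit is also best possible for the unconditional risk.

THEOREM 5. *Let $f$ be bounded and completely monotonic with $E_0|X|^2<\infty$, and let $T$ be Pitman's estimator.*

(a) *Let $r_0$ be nondecreasing with $0\le r_0\le2(p-2)/I$, and put*
$$r(v)=\min\{r_0(nv)/n,\ (p-2)C\}.$$
*Then (2.1) is minimax for every $n$ and $Q$, and $\sup_v|nr(v)-r_0(nv)|\to0$ in probability. If $\sup r_0<2(p-2)/I$, this difference is identically zero with probability tending to one.*

(b) *Let $r\equiv b_n(A)$, where $nb_n$ is uniformly bounded and tends in probability to $b>2(p-2)/I$. Then under squared error loss (2.1) is not minimax for any sufficiently large $n$.*

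PROOF. We use Theorem 10.8 of van der Vaart (1998). It makes the posterior mean asymptotically normal and efficient under three conditions: the model is differentiable in quadratic mean with nonsingular information; the true value can be tested uniformly consistently against the complement of each neighborhood; and the prior has a continuous positive density with finite second moment.

The first condition holds because $f(|x|^2)^{1/2}$ has a square integrable weak gradient. The sample mean supplies the tests. Given $X_1$, the estimator $T$ is the posterior mean from $X_2,\dots,X_n$ under the prior $f(|X_1-\theta|^2)$, which satisfies the third condition. Hence $n^{1/2}(T-\theta)$ converges in law to a centered normal vector with independent coordinates of variance $1/I$.

Part (a) now follows from Theorems 1 and 4. For (b),
$$-n\Delta(0)=E_0\frac{(nb_n)^2}{n|T|^2}-2E(nb_n).$$
By Fatou's lemma, the lower limit is at least $b^2I/(p-2)-2b$, which is positive. □

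We return to the examples of Section 3, taking $T$ to be Pitman's estimator.

EXAMPLE 1. For the Student density with $\nu>2$, $I=(\nu+p)/(\nu+p+2)$. The function $\psi$ decreases to zero, so the results of Ranga Rao and Anderson give
$$J/n\to\sup_\theta E_0\psi(|X-\theta|^2)=E_0\psi(|X|^2)=I.$$
Thus the simple bound (3.1) already attains the best limit. That limit exceeds the one given by Theorem 2 by the factor $(\nu+p+2)/\nu$.

EXAMPLE 2. For the double exponential density, $I=1/p$. So $C$ is asymptotic to $2p/n$, although $c_n$ is only $2/n^2$.

EXAMPLE 3. For $f(s)=K/\cosh s$, condition (ii) holds. The function $|x|^2+\ell(x)$ is bounded and radially nondecreasing. Hence $s-k(s)$ is bounded and nondecreasing, and $\kappa=2$. Since $w<2$,
$$I=p^{-1}E_0[w(|X|^2)^2|X|^2]<2p^{-1}E_0[w(|X|^2)|X|^2]=2.$$
So $nB\to1<2/I$.

This restriction persists without conditioning. Since $1\le e^s/\cosh s\le2$,
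$$L(\theta)/N\le2^n(n/\pi)^{p/2}\exp(-n|\theta-\bar X|^2).$$
For fixed $n$ it follows that $|T-\bar X|\le K$, that $g_T$ is continuous, and that
$$g_T(s)\le K\exp[-n(s^{1/2}-K)_+^2].$$
By Lemma 4, a nonrandom $r\equiv(p-2)b$ can be minimax for every $Q$ only if $b\le1/n$. By Section 3, the largest such $b$ is at least $p/[n(p+1)]$. At every sample size it is therefore close to $1/n$, and below the value $2/(nI)$ suggested by the normal approximation.

Some questions are left open. Apart from normal mixtures and Example 3, the limit $2/\kappa$ has been proved best possible only for the conditional risk. The estimator in Theorem 3 is artificial, and it is not decided here whether $c(f)>0$ always implies $c(g_T)>0$ for Pitman's estimator. Theorem 1 can be applied without settling this, since $C$ is computed from the observed likelihood.
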